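# Rigidity of inverse strongly accretive operators of order $q<2$ on $L^q$, with applications to forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how an everywhere defined inverse strongly accretive operator of order $q$ on a real space $L^q$, $1<q<2$, can degenerate. For a linear operator, the accretivity form lies between two weighted integrals of $|h|^q$, with weights proportional to $w^{q/(2-q)}$ and $w$, and the exponent is sharp. A nonlinear operator that is constant on a line is constant along a whole band $L^q(S)$. Bounded sequences of approximate zeros can oscillate only on sets along which the operator has zero derivative at one of its zeros. As an application, if the forward operator is affine and injective and a solution exists, then the viscosity forward-backward method of Qin, Ansari and Yao converges almost everywhere under their parameter conditions, for every $m$-accretive backward operator. So does the method without viscosity. This last conclusion and the three rigidity statements fail for $q=2$.

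2020 *Mathematics Subject Classification.* 47H06, 47J25, 47B44, 46E30.

*Key words and phrases.* Inverse strongly accretive operators, bands, forward-backward splitting, almost everywhere convergence, Young measures.

## 1. Introduction

Forward-backward splitting solves an inclusion $0\in Ax+Bx$ by alternating an explicit step for $A$ with a resolvent step for $B$. In a Hilbert space, the usual hypothesis on $A$ is inverse strong monotonicity. Aoyama, Iiduka and Takahashi [1] used its analogue in 2-uniformly smooth spaces. In a $q$-uniformly smooth space with generalized duality mapping $\mathfrak J_q$, the standard hypothesis is inverse strong accretivity of order $q$:

$$\langle Ax-Ay,\mathfrak J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q. \tag{1.1}$$

Under (1.1) and uniform convexity, López, Martín-Márquez, Wang and Xu [9] proved weak convergence of the method and strong convergence of an anchored variant. Qin, Ansari and Yao [11] proved strong convergence, without uniform convexity, of the viscosity scheme

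$$y_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\qquad x_{n+1}=J^B_{r_n}(y_n-r_nAy_n+e_n). \tag{1.2}$$

These works treat all $q\in(1,2]$ alike. For $q=2$, condition (1.1) allows every closed convex subset $K\neq\emptyset$ of a Hilbert space as a zero set, as $I-P_K$ shows. The basic example with $q<2$ is $L^q$, which suggests the following question.

*How can an operator satisfying (1.1) on $L^q$, $1<q<2$, degenerate, and what does the answer imply for (1.2)?*

We show that, for operators defined on the whole space, degeneracy in one direction spreads to all functions supported in the same set.

* For a linear operator $M$ satisfying (1.1), there is a bounded weight $w\ge0$ with
$$c_1\int w^{q/(2-q)}|h|^q\le\langle Mh,\mathfrak J_q(h)\rangle\le c_2\int w|h|^q,$$
where $c_1,c_2>0$ depend only on $q$ and $\alpha$ (Theorem 3.1). The exponent is sharp.
* A nonlinear operator that is constant on a line with direction $v$ is invariant under translation by every function supported in $\{v\ne0\}$ (Theorem 3.2).
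* A bounded sequence of approximate zeros has a subsequence converging locally in measure to a zero, except on a set along which the derivative at that zero vanishes (Theorem 3.3).

Consequently, when $A$ is affine and injective on $L^q$, the hypotheses of [11, Theorem 3.1] already imply almost everywhere convergence of (1.2), and this persists for $\alpha_n=0$ (Theorem 3.4). For nonlinear $A$ satisfying a pointwise nondegeneracy condition, the iteration with $\alpha_n=0$ converges locally in measure, and in norm if $D(B)$ is order bounded (Corollary 3.5).

Neither [9] nor [11] gives almost everywhere convergence, and [9] gives only weak convergence without anchoring. The pointwise theorems of Stein [12] and Le Merdy and Xu [7] concern powers of a linear operator under lattice hypotheses, such as contractive regularity. Here $B$ is an arbitrary nonlinear $m$-accretive operator, and neither operator is assumed to respect the order.

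The closest rigidity result we know is due to Kovalev [6]. It concerns $\delta$-monotone mappings, the formal case $q=1$ of (1.1) in Hilbert space, which are constant or quasisymmetric in dimension at least two. Rigidity of locally compact accretive mappings is studied in [4]. The upper estimate in Theorem 3.1 uses only accretivity and $q\ne2$, and is in the spirit of [3] and [10]. The lower estimate is the part specific to (1.1). Extracting a diagonal by random signs is classical [8, Proposition 1.c.8], and the use of Young measures to exclude oscillations goes back to Tartar [13].

Section 2 collects notation and five lemmas. Section 3 contains the rigidity theorems, their applications to (1.2), and examples that mark their limits.

## 2. Preliminaries

Unless stated otherwise, $1<q<2$, $q'=q/(q-1)$, and $E=L^q(\Omega,\mu)$ is the real Lebesgue space of a $\sigma$-finite measure. Put $j(t)=|t|^{q-1}\operatorname{sgn}t$. Then $\mathfrak J_q(x)=j(x)$, where $j$ acts pointwise. For measurable $S\subset\Omega$, the *band* $L^q(S)$ consists of the functions vanishing off $S$. *Local convergence in measure* means convergence in measure on every set of finite measure.

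An operator $A:C\to E$ is *$\alpha$-isa* if (1.1) holds for all $x,y\in C$, and *isa* if it is $\alpha$-isa for some $\alpha>0$. If $A$ is $\alpha$-isa, then $\alpha^{1/(q-1)}A$ is 1-isa, hence nonexpansive.

An operator $B\subset E\times E$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for all $r>0$. Its resolvents $J_r^B=(I+rB)^{-1}$ are then nonexpansive.

We call $A:E\to E$ *flat at $c$ along $S$* if

$$\lim_{t\downarrow0}\frac{\|A(c+th)-Ac\|}{t}=0,\qquad\forall h\in L^q(S).$$

It is *nondegenerate at $c$* if this happens only when $\mu(S)=0$.

**Lemma 2.1.** [15] *There is $K_q>0$ such that*
$$\|x+y\|^q\le\|x\|^q+q\langle y,j(x)\rangle+K_q\|y\|^q,\qquad\forall x,y\in E.$$

The next estimate is a consequence of the resolvent identity.

**Lemma 2.2.** [2] *If $B$ is $m$-accretive, then*
$$\|J^B_rx-J^B_{r'}x\|\le|1-r'/r|\,\|x-J^B_rx\|,\qquad\forall x\in E,\ r,r'>0.$$

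**Lemma 2.3.** [14] *Let $\mu$ be a probability measure and let $\{x_n\}$ be bounded in $E$. There are a subsequence and a measurable family $(\nu_s)_{s\in\Omega}$ of probability measures on $\mathbb R$, with $\iint|\xi|^q\,d\nu_s(\xi)\,d\mu(s)<\infty$, such that along the subsequence*
$$F(\cdot,x_n(\cdot))\rightharpoonup\int F(\cdot,\xi)\,d\nu_{(\cdot)}(\xi)\quad\text{in }L^{q'}$$
*for every Carathéodory function $F$ with $|F(s,\xi)|\le g(s)+L|\xi|^{q-1}$, where $g\in L^{q'}$ and $L\ge0$.*

This is the fundamental theorem on Young measures, applied to $y(s)F(s,\xi)$ with $y\in E$. These integrands are uniformly integrable along $\{x_n\}$ by Hölder's inequality.

The following limit distinguishes $q<2$ from $q=2$.

**Lemma 2.4.** *For $u,v\in E$, we have $|j(u+Rv)-j(Rv)|\le2|u|^{q-1}$ and*
$$j(u+Rv)-j(Rv)\to1_{\{v=0\}}\,j(u)\qquad(|R|\to\infty),$$
*both pointwise and in $L^{q'}$.*

*Proof.* The function $j$ is $(q-1)$-Hölder with constant at most 2, and $j'(t)\to0$ as $|t|\to\infty$. Apply dominated convergence. □

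**Lemma 2.5.** *Let $A:E\to E$ be $\alpha$-isa. Suppose that $\{x_n^1\},\dots,\{x_n^m\}$ are bounded and $Ax_n^i\to z$ for each $i$. Then $A(\sum_i\lambda_ix_n^i)\to z$ for all fixed convex coefficients $\lambda_i$. In particular, $A^{-1}(z)$ is convex.*

*Proof.* Let $u=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. Since $\langle Ax-Au,j(x-y)\rangle\ge0$,
$$\alpha\|Au-Ay\|^q\le\lambda^{q-1}\langle Au-Ay,j(x-y)\rangle\le\|Ax-Ay\|\,\|x-y\|^{q-1}.$$
This proves the case $m=2$, and induction gives the rest. □

## 3. Main results

We begin with linear operators. By scaling, we may take $\alpha=1$.

**Theorem 3.1.** *Let $M:E\to E$ be linear and 1-isa, and put $k=q/(2-q)$. There is a measurable $w:\Omega\to[0,1]$ such that*

$$4^{-k-1}\int w^k|h|^q\,d\mu\le\langle Mh,j(h)\rangle\le L_q\int w|h|^q\,d\mu,\qquad\forall h\in E, \tag{3.1}$$

*where $L_q$ depends only on $q$. In particular, $\ker M=L^q(\{w=0\})$.*

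*Proof.* Write $Q(h)=\langle Mh,j(h)\rangle$, so that $Q(h)\ge\|Mh\|^q$ and $\|M\|\le1$.

We first construct $w$. For a finite measurable partition $\pi=\{\Omega_i\}$ of $\Omega$, let $\varepsilon=\sum_i\varepsilon_i1_{\Omega_i}$, where the $\varepsilon_i$ are independent symmetric signs. Define
$$D_\pi h=\mathbb E\,[\varepsilon M(\varepsilon h)]=\sum_i1_{\Omega_i}M(1_{\Omega_i}h).$$
Then $\|D_\pi\|\le1$. Order the partitions by refinement. Since $E$ is reflexive, a subnet converges in the weak operator topology to an operator $D$ with $\|D\|\le1$. All limits in $\pi$ below are taken along this subnet.

For each measurable $S$, the operators $D_\pi$ eventually commute with multiplication by $1_S$. Hence so does $D$, and therefore $D$ is multiplication by a function $w$ with $|w|\le1$. Moreover,
$$\int w|h|^q=\lim_\pi\sum_iQ(1_{\Omega_i}h)\ge0,\qquad\forall h\in E,$$
so $w\ge0$.

We turn to the lower estimate. Let $\varphi:\Omega\to[0,1]$ be measurable and put
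$$\varphi_\pm=\tfrac12\big((1+\varphi)^{q-1}\pm(1-\varphi)^{q-1}\big).$$
Since $0<q-1<1$, we have $0\le\varphi_-\le\varphi$. Concavity and the arithmetic-geometric mean inequality give $1-\varphi^2\le\varphi_+\le1$.

For $g=(1+\varepsilon\varphi)h$, we have $j(g)=(\varphi_++\varepsilon\varphi_-)j(h)$. The terms linear in $\varepsilon$ have mean zero, so
$$\mathbb E\,Q(g)=\langle Mh,\varphi_+j(h)\rangle+\langle D_\pi(\varphi h),\varphi_-j(h)\rangle.$$
On the other hand, the symmetry of $\varepsilon$ and the convexity of $\|\cdot\|^q$ give
$$\mathbb E\,Q(g)\ge\mathbb E\|Mh+M(\varepsilon\varphi h)\|^q\ge\mathbb E\|M(\varepsilon\varphi h)\|^q=\mathbb E\|\varepsilon M(\varepsilon\varphi h)\|^q\ge\|D_\pi(\varphi h)\|^q.$$
Passing to the limit and using weak lower semicontinuity of the norm, we obtain

$$\int(w\varphi)^q|h|^q\le\langle Mh,\varphi_+j(h)\rangle+\int w\varphi^2|h|^q. \tag{3.2}$$

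By the inequalities of Hölder and Young,

$$\langle Mh,\varphi_+j(h)\rangle\le Q(h)+\|Mh\|\,\|\varphi^2j(h)\|_{q'}\le2Q(h)+\int\varphi^{2q'}|h|^q. \tag{3.3}$$

Choose $\varphi=\delta w^{(q-1)/(2-q)}$, where $\delta^{2-q}=1/4$. Then
$$(w\varphi)^q=\delta^qw^k,\qquad w\varphi^2=\delta^2w^k,\qquad\varphi^{2q'}=\delta^{2q'}w^{2k}\le\delta^2w^k.$$
Thus (3.2) and (3.3) yield $(\delta^q-2\delta^2)\int w^k|h|^q\le2Q(h)$. Since $\delta^q-2\delta^2=4^{-k}/2$, the lower estimate follows.

For the upper estimate, fix $\tau$ with $1/3<\tau<1/(1+2^{q-1})$. Let $\xi_i$ be independent variables equal to $2$ with probability $\tau$ and to $-1$ otherwise. Then $\mathbb E\xi_1>0>\mathbb Ej(\xi_1)$, so $\gamma:=-\mathbb E\xi_1\,\mathbb Ej(\xi_1)$ is positive. Separating diagonal and off-diagonal terms gives
$$0\le\mathbb E\,Q\Big(\sum_i\xi_i1_{\Omega_i}h\Big)=-\gamma Q(h)+(\gamma+\mathbb E|\xi_1|^q)\langle D_\pi h,j(h)\rangle.$$
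In the limit, we get the upper estimate with $L_q=1+\gamma^{-1}\mathbb E|\xi_1|^q$.

Finally, $Mh=0$ if and only if $Q(h)=0$. By (3.1), this holds exactly when $h$ vanishes on $\{w>0\}$. □

For a linear isa operator $M$, let $\Omega_M$ be the set, unique up to a null set, such that $\ker M=L^q(\Omega\setminus\Omega_M)$. Thus $M$ is injective exactly when $\Omega_M=\Omega$.

**Corollary 3.1.** *Let $\Omega$ be $\mathbb R^d$, $\mathbb Z^d$ or $\mathbb T^d$ with Haar measure. Every nonzero linear isa operator $M:E\to E$ that commutes with translations is strongly accretive: there is $\eta>0$ with $\langle Mh,j(h)\rangle\ge\eta\|h\|^q$ for all $h\in E$.*

*Proof.* Assume that $M$ is 1-isa, and let $W$ be the set of weights $0\le w\le1$ satisfying (3.1). For such $w$,
$$\int w^k|h|^q=\sup_{0\le g\le1}\int\big(kg^{k-1}w-(k-1)g^k\big)|h|^q,$$
so the left side is convex and weak\* lower semicontinuous in $w$. Hence $W$ is a nonempty, convex, weak\* compact subset of $L^\infty$. It is invariant under translations. By the Markov–Kakutani theorem, it contains a translation invariant function, that is, a constant. This constant is positive because $M\ne0$. □

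The band structure of the kernel has a nonlinear counterpart.

**Theorem 3.2.** *Let $A:E\to E$ be $\alpha$-isa and constant on a line $p+\mathbb Rv$. Put $S=\{v\ne0\}$. Then*
$$1_S(Ax-Ap)=0\quad\text{and}\quad A(x+h)=Ax,\qquad\forall x\in E,\ h\in L^q(S).$$

*Proof.* After translations, we may assume that $p=0$ and $Ap=0$. Comparing $x$ with $\pm Rv$ gives
$$2\alpha\|Ax\|^q\le\langle Ax,j(x+Rv)+j(x-Rv)\rangle.$$
Since $j$ is odd, Lemma 2.4 yields $\alpha\|Ax\|^q\le\langle Ax,1_{\Omega\setminus S}\,j(x)\rangle$. Therefore $A$ vanishes on $L^q(S)$.

Let $h\in L^q(S)$. We now have $\langle Ax,j(x-Rh)\rangle\ge0$ for all real $R$. Dividing by $|R|^{q-1}$ and letting $R\to\pm\infty$, we get $\langle Ax,j(h)\rangle=0$. As $j$ maps $L^q(S)$ onto $L^{q'}(S)$, it follows that $1_SAx=0$ for every $x$. Consequently,
$$\alpha\|A(x+h)-Ax\|^q\le\langle A(x+h)-Ax,j(h)\rangle=0.\qquad\square$$

**Corollary 3.2.** *An affine subspace $p+V$ of $E$ is the zero set of an isa operator $A:E\to E$ if and only if $V$ is a band.*

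*Proof.* If $p+V$ is such a zero set, then $V$ is closed. By Theorem 3.2, it contains $L^q(\{v\ne0\})$ for each $v\in V$. By $\sigma$-finiteness, a countable union $S$ of these supports contains every other one up to a null set. Hence $V=L^q(S)$. Conversely, $x\mapsto1_{\Omega\setminus S}(x-p)$ is 1-isa and has zero set $p+L^q(S)$. □

For instance, let $T\ne I$ be a linear contraction of $L^q[0,1]$ with $T1=1$. Then $I-T$ is never isa, although its forward steps $I-r(I-T)$, $0<r<1$, are averaged nonexpansive mappings.

Our third theorem concerns approximate solutions.

**Theorem 3.3.** *Let $A:E\to E$ be $\alpha$-isa, let $\{x_n\}$ be bounded, and suppose that $Ax_n\to z$. Then there are a subsequence, a point $c\in A^{-1}(z)$ and a measurable set $S$ such that*

(i) *the subsequence converges to $c$ locally in measure on $\Omega\setminus S$;*

(ii) *$A$ is flat at $c$ along $S$.*

*Proof.* Multiplication by a suitable positive function maps $E$ isometrically onto the $L^q$ space of a probability measure, and preserves all notions in the statement. We may therefore assume that $\mu(\Omega)=1$ and pass to the subsequence of Lemma 2.3.

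Let $c(s)$ be the unique solution of

$$\int j(c(s)-\xi)\,d\nu_s(\xi)=0. \tag{3.4}$$

The function $c$ is measurable, since $c(s)<t$ exactly when $\int j(t-\xi)\,d\nu_s(\xi)>0$. The number $c(s)$ minimizes $t\mapsto\int|t-\xi|^q\,d\nu_s(\xi)$, so $|c(s)|^q\le2^q\int|\xi|^q\,d\nu_s(\xi)$. Thus $c\in E$.

Lemma 2.3 and (3.4) give $j(c-x_n)\rightharpoonup0$. Therefore
$$\alpha\|Ac-z\|^q\le\lim_n\langle Ac-Ax_n,j(c-x_n)\rangle=0.$$

Put $\theta(s)=\nu_s(\{c(s)\})$ and $S=\{\theta<1\}$. Lemma 2.3, applied to $F(s,\xi)=\min\{|\xi-c(s)|,1\}$, proves (i).

To prove (ii), fix $h\in L^q(S)$ and write $g_t=(A(c+th)-z)/t$ for $t>0$. Fix also $R_1,\dots,R_m>0$ and $t$ with $t\sum_iR_i\le1$. For $\mathbf n=(n_1,\dots,n_m)$, set
$$\eta_{\mathbf n}=\sum_{i=1}^mR_i(x_{n_i}-c),\qquad\zeta_{\mathbf n}=\frac{A(c+t\eta_{\mathbf n})-z}{t}.$$
The point $c+t\eta_{\mathbf n}$ is a convex combination of $c,x_{n_1},\dots,x_{n_m}$ with fixed coefficients. By Lemma 2.5, $\zeta_{\mathbf n}\to0$ as $\min_in_i\to\infty$. Applying (1.1) to $c+th$ and $c+t\eta_{\mathbf n}$, we find

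$$\alpha\|g_t-\zeta_{\mathbf n}\|^q\le\langle g_t-\zeta_{\mathbf n},j(h-\eta_{\mathbf n})\rangle. \tag{3.5}$$

Let $n_m,\dots,n_1$ tend to infinity one after another. At each stage, the integrand is a Carathéodory function with the growth required in Lemma 2.3. Hence the iterated weak limit of the bounded family $j(h-\eta_{\mathbf n})$ is
$$G_{R_1,\dots,R_m}(s)=\int_{\mathbb R^m}j\Big(h(s)-\sum_{i=1}^mR_i(\xi_i-c(s))\Big)\,d\nu_s^{\otimes m}(\xi).$$
From (3.5), we get $\alpha\|g_t\|^q\le\langle g_t,G_{R_1,\dots,R_m}\rangle$ for all sufficiently small $t$. Thus

$$\alpha\limsup_{t\downarrow0}\|g_t\|^{q-1}\le\|G_{R_1,\dots,R_m}\|_{q'},\qquad\forall R_1,\dots,R_m>0. \tag{3.6}$$

Write $u=h-\sum_{i<m}R_i(\xi_i-c)$. By (3.4), the integrand defining $G_{R_1,\dots,R_m}$ may be replaced by
$$j\big(u+R_m(c-\xi_m)\big)-j\big(R_m(c-\xi_m)\big).$$
By Lemma 2.4, this expression is dominated by $2|u|^{q-1}$ and tends to $1_{\{\xi_m=c\}}j(u)$ as $R_m\to\infty$. The function $s\mapsto\int|u|^{q-1}\,d\nu_s^{\otimes(m-1)}$ belongs to $L^{q'}$ by Jensen's inequality. Dominated convergence therefore gives
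$$G_{R_1,\dots,R_m}\to\theta\,G_{R_1,\dots,R_{m-1}}\quad\text{in }L^{q'},$$
where $G$ without indices means $j(h)$.

Letting $R_m,\dots,R_1$ tend to infinity in turn in (3.6), we arrive at
$$\alpha\limsup_{t\downarrow0}\|g_t\|^{q-1}\le\|\theta^mj(h)\|_{q'}.$$
Since $\theta<1$ wherever $h\ne0$, the right side tends to zero as $m\to\infty$. □

**Corollary 3.3.** *Let $A:E\to E$ be $\alpha$-isa and let $p\in E$. Suppose that $A$ is nondegenerate at every point of $A^{-1}(Ap)$. Then $A^{-1}(Ap)=\{p\}$, and every bounded sequence with $Ax_n\to Ap$ converges to $p$ locally in measure. The hypothesis holds if $A$ has an injective Gâteaux derivative at $p$.*

*Proof.* Suppose that $c\pm v\in A^{-1}(Ap)$. By Lemma 2.5, $Ac=Ap$. For $h\in L^q(\{v\ne0\})$, put $g_t=(A(c+th)-Ac)/t$. Comparing $c+th$ with $c\pm v$ and using Lemma 2.4, we obtain
$$2\alpha\|g_t\|^{q-1}\le\|j(h+v/t)+j(h-v/t)\|_{q'}\to0\qquad(t\downarrow0).$$
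Nondegeneracy forces $v=0$.

Now apply Theorem 3.3 to an arbitrary subsequence of $\{x_n\}$. Necessarily $c=p$ and $\mu(S)=0$, which proves the convergence.

Finally, let $A'(p)$ be injective. If $A(p+v)=Ap$, then $A$ is constant on $[p,p+v]$, so $A'(p)v=0$ and $v=0$. Injectivity also gives nondegeneracy at $p$. □

We now return to algorithm (1.2).

**Theorem 3.4.** *Let $C\subset E$ be closed and convex, $A:C\to E$ be $\alpha$-isa, and $B$ be $m$-accretive with $D(B)\subset C$. Let $p\in(A+B)^{-1}(0)$ and let $f:C\to C$ be a $\kappa$-contraction, $0\le\kappa<1$. Suppose that $A-M$ is accretive on $C$ for some linear isa operator $M:E\to E$. Let $\{x_n\}$ be generated by (1.2) from $x_0\in C$, where*

(a) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;*

(b) *$0<a\le r_n\le b<(q\alpha/K_q)^{1/(q-1)}$;*

(c) *$\sum_n\|e_n\|<\infty$;*

(d) *$\sum_n|r_{n+1}-r_n|<\infty$.*

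*Then $x_n\to p$ almost everywhere on $\Omega_M$. If $\alpha_n=0$ for all $n$, then (d) is unnecessary and*
$$\sum_n|x_n(s)-p(s)|^q<\infty\quad\text{for almost every }s\in\Omega_M.$$

If $A$ is an injective affine isa operator on $E$, we may take its linear part for $M$. The conclusions then hold almost everywhere on $\Omega$.

*Proof.* Put $T_n=J^B_{r_n}(I-r_nA)$, so that $T_np=p$. Let $\sigma=a(q-K_qb^{q-1}/\alpha)>0$. Lemma 2.1 and (1.1) imply

$$\|T_nx-T_ny\|^q\le\|x-y\|^q-\sigma\langle Ax-Ay,j(x-y)\rangle,\qquad\forall x,y\in C. \tag{3.7}$$

For a weight $\rho\ge0$, write $|h|_\rho=(\int\rho|h|^q)^{1/q}$. Since $A-M$ is accretive, Theorem 3.1 provides a weight $0\le\rho_0\le1$, positive on $\Omega_M$, such that
$$\|T_nx-T_ny\|^q\le\|x-y\|^q-|x-y|_{\rho_0}^q.$$

Set $V_n=(1-\alpha_n)I+\alpha_nf$ and $U_n=T_nV_n$. Then
$$\|V_nx-V_ny\|^q\le(1-(1-\kappa)\alpha_n)\|x-y\|^q.$$
Also, $V_nx-V_ny$ differs from $x-y$ by a vector of norm at most $2\alpha_n\|x-y\|$, so
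$$|x-y|_{\rho_0}^q\le2|V_nx-V_ny|_{\rho_0}^q+8\alpha_n\|x-y\|^q.$$
With $\rho=(1-\kappa)\rho_0/16$ and $\beta_n=(1-\kappa)\alpha_n/2$, the last three inequalities give

$$\|U_nx-U_ny\|^q\le(1-\beta_n)\|x-y\|^q-|x-y|_\rho^q. \tag{3.8}$$

We apply (3.8) first to the distance from $p$. Put $u_n=x_n-p$. Since $\|x_{n+1}-U_nx_n\|\le\|e_n\|$ and $\|U_np-p\|\le\alpha_n\|f(p)-p\|$, we have
$$\|u_{n+1}\|\le(1-(1-\kappa)\alpha_n)\|u_n\|+\alpha_n\|f(p)-p\|+\|e_n\|.$$
By induction,
$$\|u_n\|\le\max\Big\{\|u_0\|,\frac{\|f(p)-p\|}{1-\kappa}\Big\}+\sum_i\|e_i\|.$$
Thus $\{x_n\}$ is bounded, and (3.8) gives a constant $L$ with

$$|u_n|_\rho^q\le\|u_n\|^q-\|u_{n+1}\|^q+L(\alpha_n+\|e_n\|). \tag{3.9}$$

If all $\alpha_n$ vanish, summation gives $\int\rho\sum_n|u_n|^q<\infty$. This proves the last assertion.

In the general case, we also apply (3.8) to consecutive iterates. Put
$$d_n=x_{n+1}-x_n,\qquad\delta_n=\|d_n\|,\qquad\omega_n=\delta_n^{1-q}|d_n|_\rho^q,$$
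with $\omega_n=0$ when $\delta_n=0$. The operators $A$ and $f$ are Lipschitz, and $J_r^B(p-rAp)=p$ for every $r>0$. Hence Lemma 2.2 and boundedness give a constant $L'$ such that
$$\|U_{n+1}x_{n+1}-U_nx_{n+1}\|\le L'\big(|\alpha_{n+1}-\alpha_n|+|r_{n+1}-r_n|\big).$$
Using (3.8) and $(1-t)^{1/q}\le1-t/q$, we deduce that
$$\delta_{n+1}\le\delta_n-\tfrac1q(\beta_n\delta_n+\omega_n)+\gamma_n,$$
where $\gamma_n\ge0$ and $\sum_n\gamma_n<\infty$ by (a), (c) and (d). Since $\delta_n\ge0$, it follows that

$$\sum_n\alpha_n\delta_n<\infty,\qquad\sum_n\omega_n<\infty,\qquad\sum_n|\delta_{n+1}-\delta_n|<\infty. \tag{3.10}$$

Multiply (3.9) by $\delta_n$ and sum by parts. By (3.10) and the boundedness of $\{u_n\}$,

$$\sum_n\delta_n|u_n|_\rho^q<\infty. \tag{3.11}$$

For real $u,d$, we have $|u+d|^q-|u|^q\le q(|u|^{q-1}|d|+|d|^q)$. The inequalities of Hölder and Young therefore yield
$$\int\rho\,\big(|u_{n+1}|^q-|u_n|^q\big)_+\le q\big(|u_n|_\rho^{q-1}|d_n|_\rho+|d_n|_\rho^q\big)\le q\big(\delta_n|u_n|_\rho^q+\omega_n+\delta_n^{q-1}\omega_n\big).$$
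The right side is summable by (3.10) and (3.11). For almost every $s\in\Omega_M$, the nonnegative sequence $|u_n(s)|^q$ thus has summable positive increments, and so it converges.

Finally, (3.9) and $\alpha_n+\|e_n\|\to0$ imply $\liminf_n|u_n|_\rho=0$. By Fatou's lemma, the pointwise limit is zero almost everywhere on $\Omega_M$. □

For a finite sum of forward operators, one affine term suffices.

**Corollary 3.4.** *Let $A_i:E\to E$ be $\lambda_i$-isa for $1\le i\le m$, with $A_1$ affine and injective. Put*
$$A=\sum_iA_i,\qquad\alpha=\Big(\sum_i\lambda_i^{-1/(q-1)}\Big)^{1-q}.$$
*Let $B$, $f$, $p$ and the parameters be as in Theorem 3.4. Then (1.2) converges to $p$ almost everywhere.*

*Proof.* Hölder's inequality gives $\alpha\|\sum_iv_i\|^q\le\sum_i\lambda_i\|v_i\|^q$, so $A$ is $\alpha$-isa. Apply Theorem 3.4 with $M$ the linear part of $A_1$. □

This value of $\alpha$ should replace the constant $\sum_i\lambda_i$ in [11, Corollary 3.1]. Indeed, $I$ is 1-isa, whereas the best constant for $I+I$ is $2^{1-q}$.

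When no linear operator $M$ is available, Corollary 3.3 still applies.

**Corollary 3.5.** *Let $A:E\to E$ be $\alpha$-isa, let $B$ be $m$-accretive, and let $p\in(A+B)^{-1}(0)$. Suppose that $A$ is nondegenerate at every point of $A^{-1}(Ap)$. Under (b) and (c), the iteration*
$$x_{n+1}=J^B_{r_n}(x_n-r_nAx_n+e_n)$$
*converges to $p$ locally in measure. It converges in norm if $D(B)\subset\{x:|x|\le g\}$ for some $g\in E$.*

*Proof.* As before, $\{x_n\}$ is bounded. Inequality (3.7) does not involve $M$, and gives a constant $L$ with
$$\sigma\alpha\|Ax_n-Ap\|^q\le\|x_n-p\|^q-\|x_{n+1}-p\|^q+L\|e_n\|.$$
Hence $Ax_n\to Ap$, and Corollary 3.3 applies. The last assertion follows by dominated convergence. □

We close with three examples. The first two use the inequality

$$(s+t)(j(s)+j(t))\ge(q-1)(s+t)^2,\qquad|s|,|t|\le1, \tag{3.12}$$

which holds because $j$ is odd and $j'\ge q-1$ on $[-1,1]\setminus\{0\}$.

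**Example 3.1.** *The exponent $k$ in (3.1) cannot be decreased.* On the two-dimensional space $\ell^q_2$, let
$$M_th=t(h_1+h_2)(1,1)+t^kh,\qquad0<t\le1.$$
For $\|h\|=1$ and $s=|h_1+h_2|$, inequality (3.12) gives $\langle M_th,j(h)\rangle\ge(q-1)(ts^2+t^k)$. Since
$$(ts)^q=(ts^2)^{q/2}(t^k)^{1-q/2}\le ts^2+t^k,$$
we also have $\|M_th\|^q\le6(ts^2+t^k)$. Thus every $M_t$ is $\frac{q-1}6$-isa, and one fixed scaling makes them all 1-isa.

Testing the upper estimate in (3.1) on the unit vectors forces both coordinates of $w$ to be at least a constant multiple of $t$. For $h=(1,-1)$, however, $\langle M_th,j(h)\rangle=2t^k$. Letting $t\to0$ excludes every smaller exponent, whatever positive constants depending only on $q$ are used.

**Example 3.2.** *Every nonempty compact convex $K\subset\ell_2^q$ is the zero set of an isa operator. Moreover, uniqueness of the zero cannot replace nondegeneracy in Corollary 3.3.*

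Put $m=3/(q-1)$ and $\psi(t)=\int_0^t\min\{s_+,1\}^m\,ds$. For $\omega$ in the Euclidean unit circle $S^1$, let $\ell_x(\omega)=\min_{y\in K}\omega\cdot(x-y)$. Define the $C^1$ mapping
$$Gx=\int_{S^1}\psi(\ell_x(\omega))\,j(\omega)\,d\omega,\qquad\text{so that}\qquad G'(x)h=\int_{S^1}\psi'(\ell_x(\omega))(\omega\cdot h)\,j(\omega)\,d\omega.$$
Both $G$ and $G'$ vanish on $K$.

Let $x\notin K$ have Euclidean distance $d$ from $K$, put $\delta=\min\{d,1\}$, and take $\|h\|=1$. The function $\ell_x$ has maximum $d$ and Lipschitz constant at most $d+\operatorname{diam}K$. Hence $\ell_x\ge\delta/2$ on an arc $\Gamma$ of length $\delta/(1+\operatorname{diam}K)$. By (3.12),
$$(\omega\cdot h)\,\big(j(\omega)\cdot j(h)\big)\ge(q-1)(\omega\cdot h)^2,\qquad\forall\omega\in S^1.$$
With positive constants depending only on $q$ and $K$, we obtain
$$\langle G'(x)h,j(h)\rangle\ge c_1\delta^m\int_\Gamma(\omega\cdot h)^2\,d\omega\ge c_2\delta^{m+3},\qquad\|G'(x)h\|\le c_3\delta^m.$$
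Since $m+3=mq$, integration along segments and Jensen's inequality show that $G$ is $\alpha$-isa for some $\alpha>0$. Strict positivity off $K$ shows that $G^{-1}(0)=K$.

Now take $K=\{(t,-t):|t|\le1\}$ and $\Omega=\{-1,1\}^{\mathbb N}$ with its uniform product measure. Let $\tau_i$ change the sign of the $i$th coordinate, and define $A_i:E\to E$ by
$$\big(A_ix(s),A_ix(\tau_is)\big)=G\big(x(s),x(\tau_is)\big)\qquad\text{when }s_i=1.$$
Each $A_i$ is $\alpha$-isa, and by convexity so is $A=\sum_{i\ge1}2^{-i}A_i$.

If $Ax=0$, then $0=\langle Ax,j(x)\rangle\ge\alpha\sum_i2^{-i}\|A_ix\|^q$, so $x\circ\tau_i=-x$ for all $i$. All Walsh coefficients of $x$ then vanish. Hence $A^{-1}(0)=\{0\}$. Nevertheless, $x_n(s)=s_1\cdots s_n$ satisfies $A_ix_n=0$ for $i\le n$. Thus $Ax_n\to0$, although $|x_n|=1$ everywhere.

**Example 3.3.** *Theorems 3.1–3.4 fail for $q=2$.* On $L^2[0,1]$, the operator $x\mapsto x-\int x$ is 1-isa and its kernel consists of the constants. This contradicts the conclusions of Theorems 3.1 and 3.2. An injective, compact, positive semidefinite operator is nowhere flat, but it maps the Rademacher functions to a norm null sequence. This contradicts the conclusion of Theorem 3.3.

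For Theorem 3.4, recall Menshov's theorem [5]: there are an orthonormal sequence $\{\phi_i\}$ and $(c_i)\in\ell^2$ such that $\sum_ic_i\phi_i$ diverges almost everywhere. Let $x_0$ be its sum in $L^2$. Starting with $\lambda_1=1/2$, choose alternately increasing integers $n_l$ and decreasing positive numbers $\lambda_{l+1}$ so that
$$(1-\lambda_l)^{n_l}\le2^{-l},\qquad(1-\lambda_{l+1})^{n_l}\ge1-2^{-l}.$$
Let $A\phi_i=\lambda_i\phi_i$, and let $A=I$ on the orthogonal complement of the $\phi_i$. Then $A$ is linear, injective and 1-isa. With $B=0$, $r_n=1$, $\alpha_n=0$ and $e_n=0$, the iterates are $x_n=(I-A)^nx_0$, and
$$\Big\|x_{n_l}-\Big(x_0-\sum_{i\le l}c_i\phi_i\Big)\Big\|\le2^{-l}\|x_0\|.$$
These differences tend to zero almost everywhere. Hence $\{x_n\}$ diverges almost everywhere.

We do not know whether the convergence in measure in Corollary 3.5 can be improved to almost everywhere convergence. Beyond Corollary 3.2 and Example 3.2, we have not classified the zero sets of nonlinear isa operators.
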